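\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sigw}{\Sigma_w}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\normF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle_F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Bsm}{B_{\mathrm{sm}}}
\newcommand{\Cerg}{C_{\mathrm{erg}}}
\newcommand{\Dfix}{\Delta_{\mathrm{fix},T}}

\title{A Short Proof of the Payoff Theorem for Adaptive MPPI\\
with Online Disturbance Covariance Estimation}
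\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

% ------------------------------------------------------------------
\begin{abstract}
We give a short, self-contained proof of the payoff theorem of Yoon
and Kim for adaptive Model Predictive Path Integral (MPPI) control.
The theorem compares the penalties that a learned and a fixed
disturbance covariance contribute to a stability certificate. If the
fixed mismatch exceeds a smoothing bias plus a drift allowance, the
adaptive penalty is strictly smaller at all times of the horizon
beyond an explicit crossover time. We keep the setting of the
original proof: a bounded, spatially Lipschitz, slowly drifting
covariance field, geometrically mixing cell visits, conditionally
unbiased covariance samples of bounded variance, and suitably scaled
steps of order $1/k$. The idea is to track only the amount by which
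the estimation error exceeds the bias and drift allowance. Its second
moment obeys a scalar inequality that is solved by induction. No
smoothed fixed point, dissipativity estimate, or splitting of the
error is needed. The argument also removes the reversibility
requirement on the diffusion kernel, an upper bound on the gain, and a
logarithmic factor, and it reduces the drift constant to one. The
stability certificates themselves are a premise of the original
theorem and are not reproved here.
\end{abstract}

% ------------------------------------------------------------------
\section{Introduction}
\label{sec:intro}

Model Predictive Path Integral (MPPI) control~\cite{williams} chooses
its input by averaging randomly perturbed control sequences, with
weights that favor low cost. The path-integral derivation ties the
covariance of these perturbations to that of the process disturbance,
which is seldom known and may vary with position and time.

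Yoon and Kim~\cite{yk} proposed to learn this covariance online. Their
estimator stores one matrix per cell of the state space, corrects the
matrix of the visited cell, and averages neighboring matrices. Their
main result, the \emph{payoff theorem}~\cite[Thm.~2]{yk}, gives a time
after which the penalty for using the estimate is below the penalty
for using a sufficiently inaccurate fixed covariance.

Almost all of the work lies in the error bound behind that
theorem~\cite[Thm.~1]{yk}. The original proof constructs a smoothed
fixed point, bounds its bias, shows that it is admissible, and
controls its motion in time. It then proves that the diffusion is
dissipative and splits the error into two auxiliary processes, which
are estimated separately.

The payoff theorem, however, never mentions the fixed point. It only
requires the estimate to approach a \emph{ball} around the true
covariance, so we measure the distance to that ball. At the right
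radius, the average inward pull of the data outweighs the outward push
of spatial variation and drift. The resulting proof has three parts.

\begin{enumerate}
\item \textbf{Decorrelation (Lemma~\ref{lem:decor}).}
Under geometric mixing, a telescoping sum shows that replacing a visit
indicator by its stationary probability costs only a constant times
the step size.

\item \textbf{Estimator convergence (Theorem~\ref{thm:conv}).}
Under Assumptions~\ref{ass:slow}--\ref{ass:bounded} and the step-size
conditions~\eqref{eq:steps}, all taken from~\cite{yk}, the expected
worst-cell error at time $k$ is at most
$C_1/\sqrt{k+k_0}+\Bsm+\epsilon_v k$. Here $\Bsm$ is the smoothing
bias of~\cite{yk}, $\epsilon_v$ is the drift per step, $k_0$ is the
step-size offset, and $C_1$ is explicit and independent of the
horizon. The kernel need only be nonnegative.

\item \textbf{Payoff theorem (Theorem~\ref{thm:payoff}).}
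Under the same hypotheses, if the fixed mismatch exceeds
$\Bsm+\epsilon_vT$ throughout a horizon $T$, the crossover formula
of~\cite{yk} follows in one line.
\end{enumerate}

No result of~\cite{yk}, and no theorem of stochastic approximation,
is invoked in the proofs.

% ------------------------------------------------------------------
\section{Related Work}
\label{sec:related}

\textbf{Adaptive MPPI and closed-loop stability.}
The estimator, the three-term form of its error bound, and the payoff
theorem are due to Yoon and Kim~\cite{yk}, who build on their
nonlinear stability certificate~\cite{yknonlinear}. We know of no
other proof of the payoff theorem.

\textbf{Distance to a convex set.}
Using the squared distance to a convex set as a Lyapunov function is
the idea of Blackwell's approachability theorem~\cite{blackwell}, and
inequality~\eqref{eq:blackwell} below is his one-step estimate for a
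ball. What we add is a choice of balls for which smoothing bias,
drift, diffusion, and projection are all handled by that estimate.

\textbf{Asynchronous stochastic approximation.}
Comparison arguments in the maximum norm are classical for
asynchronous recursions~\cite{tsitsiklis}. Finite-time bounds for
contractive recursions have been obtained with Moreau envelopes,
surveyed in~\cite{chenmaguluri}. Chandak~\cite{chandak} gives an
elementary alternative based on noise averaging, for unprojected
iterates with martingale-difference noise. These bounds measure the
distance to a fixed point, so the fixed point's bias and motion would
still have to be analyzed in the present problem. Our final induction
is the standard one for recursions of Chung's
type~\cite{chung,nemirovski}.

\textbf{Markovian sampling.}
Dependent samples are often treated by conditioning one mixing time
into the past~\cite{bhandari,srikant}. This is the route of~\cite{yk},
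and it costs a logarithm. The Poisson equation~\cite{bmp} is known to
avoid that loss; see, e.g.,~\cite[App.~A]{agrawal}.
Lemma~\ref{lem:decor} is an elementary variant of these two devices,
and we claim no novelty for it.

\subsection*{Paper Organization}

Section~\ref{sec:setup} recalls the model and assumptions.
Section~\ref{sec:main} contains the complete proof.
Section~\ref{sec:discussion} compares it with the original and states
its limits.

% ------------------------------------------------------------------
\section{Problem Setup and Notation}
\label{sec:setup}

The plant is
\[
  x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\R^n,
\]
with $f$ known, so the residual $\hat w_k:=x_{k+1}-f(x_k,u_k)$ is
available at time $k+1$. The input $u_k$ is computed by MPPI from the
current covariance estimate. The control law enters our argument only
through Assumptions~\ref{ass:mix} and~\ref{ass:noise}.

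\subsection{State Space Discretization}

The operating region $\Xcal$ is divided into cells $C_1,\dots,C_S$,
and $s(x)$ is the index of the cell of $x$. The disturbance covariance
in cell $s$ at time $k$ is an unknown deterministic matrix
$\Sigw^{(k)}(s)$. Each cell has a set of neighbors $\Ncal(s)$, with
weights $\kappa(s,s')\ge0$. Sums over $s'$ always range over
$\Ncal(s)$. With $d(s,s')$ the distance between centroids, put
\[
  d_\kappa:=\max_s\sum_{s'}\kappa(s,s'),\qquad
  r_\Ncal:=\max_{s,\;s'\in\Ncal(s)}d(s,s').
\]

\subsection{Notation}

We write $\ip{\cdot}{\cdot}$ and $\normF{\cdot}$ for the Frobenius
inner product and norm, and $a_+:=\max\{a,0\}$. The sigma-algebra
$\Fcal_k$ records the history up to time $k$, including $x_k$ and the
current estimates. The visit indicator is
$\one_s^{(k)}:=\one[x_k\in C_s]$.

\subsection{Assumptions}

\begin{assumption}[Slow Time Variation]
\label{ass:slow}
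$\normF{\Sigw^{(k+1)}(s)-\Sigw^{(k)}(s)}\le\epsilon_v$ for every $s$
and $k$.
\end{assumption}

\begin{assumption}[Spatial Smoothness]
\label{ass:smooth}
$\normF{\Sigw^{(k)}(s)-\Sigw^{(k)}(s')}\le L_\sigma d(s,s')$ for every
$s$, $s'$, and $k$.
\end{assumption}

\begin{assumption}[Geometric Ergodicity]
\label{ass:mix}
There are probabilities $p_s$ with $p_{\min}:=\min_sp_s>0$, and
constants $\Cerg<\infty$ and $\rho\in(0,1)$, such that
\[
  \bigl|\E[\one_s^{(j)}\mid\Fcal_i]-p_s\bigr|\le\Cerg\,\rho^{\,j-i}
\]
for every $s$ and $0\le i\le j$. We set $\tau:=1/(1-\rho)$.
\end{assumption}

\begin{assumption}[Residual Moments]
\label{ass:noise}
For every $s$ and $k$, the matrix
$\xi_s^{(k)}:=\hat w_k\hat w_k^\top-\Sigw^{(k)}(s)$ satisfies, on the
event $\{x_k\in C_s\}$,
\[
  \E[\xi_s^{(k)}\mid\Fcal_k]=0,\qquad
  \E\bigl[\normF{\xi_s^{(k)}}^2\mid\Fcal_k\bigr]\le\sigma_\xi^2 .
\]
\end{assumption}

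\begin{assumption}[Bounded Covariance]
\label{ass:bounded}
For some $0<\mu_{\mathrm{lo}}\le\mu_{\mathrm{hi}}<\infty$, every
$\Sigw^{(k)}(s)$ belongs to
\[
  \Theta:=\{\Sigma=\Sigma^\top:
  \mu_{\mathrm{lo}}I\preceq\Sigma\preceq\mu_{\mathrm{hi}}I\}.
\]
\end{assumption}

The set $\Theta$ is closed and convex, so the Frobenius projection
$\Pi_\Theta$ onto it is nonexpansive. Its diameter is
$D:=\sqrt n\,(\mu_{\mathrm{hi}}-\mu_{\mathrm{lo}})$.

\begin{remark}[Relation to the Original Assumptions]
These are Assumptions~1--5 of~\cite{yk}, with the conditioning written
as it is used there. The ergodicity bound is displayed in~\cite{yk}
given $x_0$, and is applied to the adaptive closed loop given the past
in the proof of~\cite[Lemma~3]{yk}. The residual moments are restated
given $\Fcal_k$ at the start of~\cite[Sec.~IV-B]{yk}. Like that paper,
we need the ergodicity bound only at logarithmic lags
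(Remark~\ref{rem:window}).
\end{remark}

% ==================================================================
\section{Main Results}
\label{sec:main}

\subsection{Online Noise Covariance Estimator}

Fix a diffusion weight $\beta\ge0$ and initial estimates
$\hS_s^{(0)}\in\Theta$. The estimator of~\cite{yk} is
\begin{equation}
\begin{aligned}
  \hS_s^{(k+1)}
  &=\Pi_\Theta\bigl(\hS_s^{(k)}+\alpha^{(k)}H_s^{(k)}\bigr),\\
  H_s^{(k)}
  &:=\one_s^{(k)}\bigl(\hat w_k\hat w_k^\top-\hS_s^{(k)}\bigr)\\
  &\qquad+\beta\sum_{s'}\kappa(s,s')
    \bigl(\hS_{s'}^{(k)}-\hS_s^{(k)}\bigr),
\end{aligned}
\label{eq:update}
\end{equation}
where $\alpha^{(k)}=\alpha_0/(k+k_0)$ and, as in~\cite{yk},
\begin{equation}
  2\alpha_0p_{\min}>1,\qquad \alpha_0(1+\beta d_\kappa)\le k_0 .
  \label{eq:steps}
\end{equation}
Put $G:=\sigma_\xi+(1+\beta d_\kappa)D$. All estimates and true
covariances lie in $\Theta$, so
$\normF{H_s^{(k)}}\le\one_s^{(k)}\normF{\xi_s^{(k)}}
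+(1+\beta d_\kappa)D$. Minkowski's inequality and the
nonexpansiveness of $\Pi_\Theta$ then give
\begin{equation}
  \E\normF{H_s^{(k)}}^2\le G^2,\quad
  \E\normF{\hS_s^{(k+1)}-\hS_s^{(k)}}\le G\alpha^{(k)} .
  \label{eq:increment}
\end{equation}

\subsection{Estimator Convergence}

\begin{lemma}[Decorrelation by Telescoping]
\label{lem:decor}
Let Assumption~\ref{ass:mix} hold. Let $Z^{(j)}$ be real and
$\Fcal_j$-measurable, with $|Z^{(j)}|\le\bar Z$ and
$\E|Z^{(j+1)}-Z^{(j)}|\le L_Z\alpha^{(j)}$ for all $j\ge0$. Then, for
every $s$ and $j$,
\begin{multline*}
  \bigl|\E[(p_s-\one_s^{(j)})Z^{(j)}]\bigr|\\
  \le\Cerg\Bigl(1+\frac{\tau}{k_0}\Bigr)
  \Bigl(\frac{k_0\bar Z}{\alpha_0}+\tau L_Z\Bigr)\alpha^{(j)} .
\end{multline*}
\end{lemma}

\begin{proof}
Write
\[
  Z^{(j)}=Z^{(0)}
  +\sum_{\ell=1}^{j}\bigl(Z^{(j-\ell+1)}-Z^{(j-\ell)}\bigr)
\]
and multiply by $p_s-\one_s^{(j)}$. Condition the first term on
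$\Fcal_0$ and the $\ell$th summand on $\Fcal_{j-\ell+1}$. By
Assumption~\ref{ass:mix}, the quantity to be bounded is at most
\[
  \Cerg\Bigl(\bar Z\rho^{\,j}
  +L_Z\sum_{\ell=1}^{j}\rho^{\,\ell-1}\alpha^{(j-\ell)}\Bigr).
\]
Since $j\rho^{\,j}\le\sum_{i<j}\rho^{\,i}\le\tau$, we have
$\rho^{\,j}\le(k_0+\tau)\alpha^{(j)}/\alpha_0$. For the sum, use
$\alpha^{(j-\ell)}\le(1+\ell/k_0)\alpha^{(j)}$ and
$\sum_{\ell\ge1}\rho^{\,\ell-1}(1+\ell/k_0)=\tau(1+\tau/k_0)$.
\end{proof}

Define the smoothing bias
$\Bsm:=\beta d_\kappa L_\sigma r_\Ncal/p_{\min}$ and the constants
\begin{equation}
\begin{aligned}
  K&:=\Cerg\Bigl(1+\frac{\tau}{k_0}\Bigr)
      \Bigl(\frac{k_0D^2}{\alpha_0}+2\tau DG\Bigr),\\
  A&:=\max\Bigl\{(2k_0+1)D^2,\
      \frac{\alpha_0^2(G^2+2K)}{2\alpha_0p_{\min}-1}\Bigr\},\\
  C_1&:=\sqrt{SA}.
\end{aligned}
\label{eq:constants}
\end{equation}

\begin{theorem}[Estimator Convergence]
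\label{thm:conv}
Under Assumptions~\ref{ass:slow}--\ref{ass:bounded}
and~\eqref{eq:steps}, the estimator~\eqref{eq:update} with any
nonnegative kernel satisfies, for every $k\ge0$,
\begin{multline}
  \E\Bigl[\max_s\normF{\hS_s^{(k)}-\Sigw^{(k)}(s)}\Bigr]\\
  \le\frac{C_1}{\sqrt{k+k_0}}+\Bsm+\epsilon_vk .
  \label{eq:bound}
\end{multline}
\end{theorem}

\begin{proof}
Fix $k$ and put $b:=\Bsm+\epsilon_vk$. Compare every iterate with the
true field \emph{at time $k$}, by setting
\[
  e_s^{(j)}:=\hS_s^{(j)}-\Sigw^{(k)}(s),\qquad
  z_s^{(j)}:=\bigl(\normF{e_s^{(j)}}-b\bigr)_+ .
\]
Thus $z_s^{(j)}$ is the distance from $\hS_s^{(j)}$ to a ball that
does not depend on $j$, and $z_s^{(j)}\le\normF{e_s^{(j)}}\le D$. Let
$v_s^{(j)}:=\E[(z_s^{(j)})^2]$.

\textbf{Step~1: One update.}
Fix $s$ and $j<k$, and omit the superscript $(j)$ from $\hS$, $e$,
$z$, $v$, $H$, $\one$, and $\alpha$. Let $\nu:=e_s/\normF{e_s}$, with
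$\nu:=0$ if $e_s=0$. It is $\Fcal_j$-measurable, and
$\normF{e_s-z_s\nu}\le b$. Because $\Pi_\Theta$ is nonexpansive and
fixes $\Sigw^{(k)}(s)$,
\[
  \normF{e_s^{(j+1)}}\le\normF{e_s+\alpha H_s}
  \le b+\normF{z_s\nu+\alpha H_s}.
\]
Therefore
\begin{equation}
  (z_s^{(j+1)})^2
  \le z_s^2+2\alpha z_s\ip{\nu}{H_s}+\alpha^2\normF{H_s}^2 .
  \label{eq:blackwell}
\end{equation}

The middle term vanishes unless $z_s>0$. In that case
$\ip{\nu}{e_s}=b+z_s$, while $\ip{\nu}{e_{s'}}\le b+z_{s'}$.
Assumptions~\ref{ass:slow} and~\ref{ass:smooth} then give, for
$s'\in\Ncal(s)$,
\begin{align*}
  \ip{\nu}{\Sigw^{(j)}(s)-\hS_s}
  &\le\epsilon_vk-b-z_s=-(z_s+\Bsm),\\
  \ip{\nu}{\hS_{s'}-\hS_s}
  &\le z_{s'}-z_s+L_\sigma r_\Ncal .
\end{align*}
Put $Z_s:=z_s(z_s+\Bsm)$. Using Assumption~\ref{ass:noise} and
$\beta d_\kappa L_\sigma r_\Ncal\le p_s\Bsm$, we obtain in both cases
\begin{multline*}
  z_s\,\E[\ip{\nu}{H_s}\mid\Fcal_j]
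  \le-\one_sZ_s+p_s\Bsm z_s\\
  +\beta\sum_{s'}\kappa(s,s')\,z_s(z_{s'}-z_s).
\end{multline*}
Now $p_s\Bsm z_s=p_sZ_s-p_sz_s^2$ and
$2z_s(z_{s'}-z_s)\le z_{s'}^2-z_s^2$. Taking expectations
in~\eqref{eq:blackwell} and using~\eqref{eq:increment},
\begin{equation}
\begin{aligned}
  v_s^{(j+1)}\le{}&(1-2\alpha p_s)v_s
  +\alpha\beta\sum_{s'}\kappa(s,s')(v_{s'}-v_s)\\
  &+2\alpha\,\E[(p_s-\one_s)Z_s]+\alpha^2G^2 .
\end{aligned}
\label{eq:recursion}
\end{equation}

\textbf{Step~2: The visit indicator.}
We have $Z_s^{(j)}=\phi(\normF{e_s^{(j)}})$, where
\[
  \phi(y):=(y-b)_+\,(y-\epsilon_vk).
\]
This function is continuous, vanishes for $y\le b$, and has derivative
$2y-b-\epsilon_vk\in[0,2y]$ for $y>b$. On $[0,D]$ it is therefore
$2D$-Lipschitz, with values in $[0,D^2]$. By~\eqref{eq:increment},
Lemma~\ref{lem:decor} applies with $\bar Z=D^2$ and $L_Z=2DG$. Hence
the second line of~\eqref{eq:recursion} is at most
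$(G^2+2K)\alpha^2$.

\textbf{Step~3: Induction.}
We claim that
\begin{equation}
  v_s^{(j)}\le\frac{A}{j+k_0}
  \qquad\text{for all $s$ and $0\le j\le k$.}
  \label{eq:claim}
\end{equation}
For $j\le k_0+1$ this follows from $v_s^{(j)}\le D^2$. Suppose it
holds at some $j$ with $k_0\le j<k$, and put $t:=j+k_0$.
By~\eqref{eq:steps}, $\alpha(1+\beta d_\kappa)\le k_0/t\le1/2$. So
$v_s$ and each $v_{s'}$ have nonnegative coefficients in the first
line of~\eqref{eq:recursion}, and we may replace them all by $A/t$.
The diffusion term then vanishes, and the choice of $A$ gives
\begin{align*}
  v_s^{(j+1)}
  &\le\Bigl(1-\frac{2\alpha_0p_{\min}}{t}\Bigr)\frac At
     +\frac{(2\alpha_0p_{\min}-1)A}{t^2}\\
  &=\frac{A(t-1)}{t^2}\le\frac{A}{t+1}.
\end{align*}
This proves~\eqref{eq:claim}. Finally,
\[
  \max_s\normF{e_s^{(k)}}
  \le b+\Bigl(\sum_s(z_s^{(k)})^2\Bigr)^{1/2},
\]
so Jensen's inequality and~\eqref{eq:claim} at $j=k$
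give~\eqref{eq:bound}.
\end{proof}

\begin{remark}[Short Windows and Initialization]
\label{rem:window}
The telescoping in Lemma~\ref{lem:decor} may start at time $j-h$,
where $h:=\min\{j,\lceil\ln(j+1)/\ln(1/\rho)\rceil\}$. The constant is
unchanged, because $h<j$ implies
$\rho^h\le1/(j+1)\le(k_0+\tau)/(j+k_0)$. Thus only lags $O(\log j)$ of
Assumption~\ref{ass:mix} are needed. If the initial estimates lie
outside $\Theta$, start the proof at time $1$. Then~\eqref{eq:bound}
holds for $k\ge1$, with $k_0+1$ replacing $k_0$
in~\eqref{eq:constants}.
\end{remark}

\subsection{Plug-In Penalties}

The adaptive stability certificate of~\cite[Prop.~1]{yk} bounds the
mean distance from $x_k$ to the equilibrium by a decaying transient, a
noise floor, and the penalty
\[
  \psi^{(k)}:=\Psi\,
  \E\normF{\hS_{s(x_k)}^{(k)}-\Sigw^{(k)}(s(x_k))}.
\]
The certificate for a fixed covariance $\bar\Sigma_w$ has the same
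first two terms and the penalty
\[
  \bar\psi^{(k)}:=\Psi\max_s\normF{\bar\Sigma_w-\Sigw^{(k)}(s)}.
\]
We use only these definitions and the positivity of the constant
$\Psi$. For a horizon $T$, let
\[
  \Dfix:=\min_{0\le k\le T}\max_s
  \normF{\bar\Sigma_w-\Sigw^{(k)}(s)}.
\]

\subsection{Payoff Theorem}

\begin{theorem}[Payoff Theorem, Finite Horizon]
\label{thm:payoff}
Let Assumptions~\ref{ass:slow}--\ref{ass:bounded}
and~\eqref{eq:steps} hold, and let $\Psi>0$ and $T\ge1$. Suppose that
$\Bsm+\epsilon_vT<\Dfix$, and set
\begin{equation}
  k_T^*:=\left\lceil
  \frac{C_1^2}{(\Dfix-\Bsm-\epsilon_vT)^2}\right\rceil .
  \label{eq:crossover}
\end{equation}
If $k_T^*\le T$, then $\psi^{(k)}<\bar\psi^{(k)}$ for all
$k_T^*\le k\le T$.
\end{theorem}

\begin{proof}
The error in the visited cell is at most the largest error over all
cells. Since $k+k_0>k_T^*$ and $k\le T$, Theorem~\ref{thm:conv} gives
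\[
  \frac{\psi^{(k)}}{\Psi}
  \le\frac{C_1}{\sqrt{k+k_0}}+\Bsm+\epsilon_vT
  <\Dfix\le\frac{\bar\psi^{(k)}}{\Psi}.\qedhere
\]
\end{proof}

\begin{remark}[Recovery of the Original Statement]
Theorems~\ref{thm:conv} and~\ref{thm:payoff} yield Theorems~1 and~2
of~\cite{yk}, with the same bias $\Bsm$ and with the constants there
taken to be $C_{1,T}=C_1$ and $C_v=1$. The conclusions persist for any
larger constants. The original payoff theorem also assumes regularity
of MPPI and enough rollouts for both stability certificates to hold on
$[0,T]$. These hypotheses play no part in the inequality between the
penalties. Whenever both certificates hold, that inequality says that
the adaptive one is strictly tighter.
\end{remark}

\begin{remark}[The Constants]
The constant $C_1$ does not depend on $T$, $\epsilon_v$, or
$L_\sigma$, and $C_1\le\sqrt{A/p_{\min}}$ because $Sp_{\min}\le1$. The
original $C_{1,T}$ contains a factor $\sqrt{1+\ln T}$ and also grows
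with $\epsilon_vT$. It is not given in closed form, so we make no
numerical comparison.

The parameter list for $C_{1,T}$ in~\cite{yk} omits $n$ and $k_0$. The
dimension enters that proof, as it does ours, through the diameter
$D$. Dependence on $k_0$ is unavoidable. By~\eqref{eq:increment}, an
estimate moves by at most $T\alpha_0G/k_0$ in mean up to time $T$. For
a constant field, a constant valid for all $k_0$ would thus be at
least $\sqrt T$ times the initial error.
\end{remark}

% ------------------------------------------------------------------
\section{Discussion}
\label{sec:discussion}

\textbf{Comparison with the original proof.}
Table~\ref{tab:compare} shows what replaces each part of the argument
in~\cite{yk}. Two further points become immediate. The projection is
absorbed in~\eqref{eq:blackwell}, so it need not be reconciled with a
linear decomposition of the error. Also, the maximum
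in~\eqref{eq:bound} is inside the expectation, so the bound applies
directly to the random cell $s(x_k)$ that appears in the penalty.

\begin{table}[t]
\centering
\caption{Parts of the original proof and their replacements.}
\label{tab:compare}
\begin{tabular}{p{0.52\columnwidth}p{0.36\columnwidth}}
\toprule
In~\cite{yk} & Here\\
\midrule
Existence, uniqueness, bias, and admissibility of the fixed point
(Lemma~1, Cor.~1) & Include $\Bsm$ in the radius\\[3pt]
Motion of the fixed point (Cor.~2), error splitting, and drift
recursion & Center the ball at time $k$; add $\epsilon_vk$ to the
radius\\[3pt]
Detailed balance and dissipativity (Lemma~2) & Nonnegative
coefficients in~\eqref{eq:recursion}\\[3pt]
Decorrelation (Lemma~3), used twice with a tuned window &
Lemma~\ref{lem:decor}, used once\\[3pt]
Chung--Robbins comparison with logarithmic forcing & The induction of
Step~3\\
\bottomrule
\end{tabular}
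\end{table}

\textbf{Kernel choice.}
The original proof requires
$p_s\kappa(s,s')=p_{s'}\kappa(s',s)$, so the kernel is built from the
visitation probabilities. Our bounds hold for every nonnegative
kernel, including the uniform one and one built from inaccurate values
of $p_s$. They do not say which kernel performs best.

\textbf{Gain and drift.}
The bound of~\cite[Thm.~1]{yk} assumes
$q:=2\alpha_0\beta d_\kappa<1$, and its proof produces
\[
  C_v=\frac{1+k_0}{\sqrt{p_{\min}}}
  \Bigl(\frac1{k_0}+\frac1{1-q}\Bigr)\ge4 .
\]
Here $C_v=1$ for every $q$, subject to~\eqref{eq:steps}. The payoff
condition is therefore strictly weaker when $\epsilon_v>0$.

\textbf{Limitations.}
As in~\cite{yk}, mixing of the adaptive closed loop is assumed rather
than derived from the MPPI law, and the crossover time may exceed the
horizon. We neither use nor reprove the stability certificates
of~\cite{yk,yknonlinear}. The argument does not identify a limit of
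the estimates inside the ball, which neither theorem requires.

% ------------------------------------------------------------------
\section{Conclusion}

Under Assumptions~\ref{ass:slow}--\ref{ass:bounded} and the step-size
conditions~\eqref{eq:steps}, the payoff theorem of Yoon and Kim
follows from one expansion of a squared distance, one telescoping sum,
and one induction. Measuring the distance to a ball around the true
covariance makes the fixed-point, dissipativity, and drift analyses
unnecessary. It also gives a worst-cell error bound with explicit,
horizon-independent constants for every nonnegative diffusion kernel.

% ------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{williams}
G.~Williams, A.~Aldrich, and E.~A. Theodorou, ``Model predictive path
integral control: From theory to parallel computation,''
\emph{J. Guid. Control Dyn.}, vol.~40, no.~2, pp.~344--357, 2017.

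\bibitem{yk}
H.-J. Yoon and H.~Kim, ``Adaptive MPPI with online disturbance
covariance estimation: Provable stability tightening via spatial
smoothing,'' arXiv:2607.08942, 2026.

\bibitem{yknonlinear}
H.-J. Yoon and H.~Kim, ``Stochastic stability of nonlinear MPPI via
contraction theory and control Lyapunov functions,''
arXiv:2607.06945, 2026.

\bibitem{blackwell}
D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,''
\emph{Pacific J. Math.}, vol.~6, no.~1, pp.~1--8, 1956.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis, ``Asynchronous stochastic approximation and
Q-learning,'' \emph{Machine Learning}, vol.~16, pp.~185--202, 1994.

\bibitem{chenmaguluri}
Z.~Chen and S.~T. Maguluri, ``Non-asymptotic convergence of stochastic
iterative algorithms: A Lyapunov framework,'' arXiv:2605.31309, 2026.

\bibitem{chandak}
S.~Chandak, ``Concentration and mean-square bounds for contractive
stochastic approximation: A unified elementary approach,''
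arXiv:2607.17595, 2026.

\bibitem{chung}
K.~L. Chung, ``On a stochastic approximation method,''
\emph{Ann. Math. Statist.}, vol.~25, no.~3, pp.~463--483, 1954.

\bibitem{nemirovski}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust
stochastic approximation approach to stochastic programming,''
\emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{bhandari}
J.~Bhandari, D.~Russo, and R.~Singal, ``A finite time analysis of
temporal difference learning with linear function approximation,''
arXiv:1806.02450, 2018.

\bibitem{srikant}
R.~Srikant and L.~Ying, ``Finite-time error bounds for linear
stochastic approximation and TD learning,'' arXiv:1902.00923, 2019.

\bibitem{bmp}
A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive
Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{agrawal}
S.~Agrawal, Prashanth~L.~A., and S.~T. Maguluri, ``Markov chain
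variance estimation: A stochastic approximation approach,''
arXiv:2409.05733, 2024.

\end{thebibliography}

\end{document}
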